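# The Sharp Rate in the Anti-Folk Theorem for Large Games with Independent Gaussian-Private Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pai, Roth and Ullman showed that differentially private signals force every equilibrium of a repeated game to play an $\eta$-approximate correlated equilibrium of the stage game in each period. We determine the worst-case $\eta$, up to constant factors, when signals are conditionally independent and satisfy Gaussian differential privacy. With $n$ players, the result covers payoff sensitivities of order at least $1/n$ and privacy parameters of order between $1/n$ and $1/\sqrt n$.

When both are of order $1/n$ and the discount factor is fixed, earlier bounds are of order $n^{-1/2}$. The true rate is $1/n$ below an explicit critical discount factor. Above it, the exponent of $n$ varies continuously with the discount factor. In the same regime we locate, up to a bounded number of periods, the date at which payoffs can first move a constant distance from those of approximate Nash equilibria. The lower bounds are exact sequential equilibria, in games where most players are indifferent between two or more actions.

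## 1 Introduction

Repetition supports behavior that a single interaction cannot, because a player who deviates can be punished later. In a large population with noisy observations, one deviation leaves little evidence. Pai, Roth and Ullman (2014), henceforth PRU, turned this into a quantitative anti-folk theorem. If the vector of all signals is $(\epsilon,\gamma)$-differentially private and the discount factor is $\delta$, then no player in equilibrium passes up a stage gain larger than $\eta=\frac{\delta}{1-\delta}(\epsilon+\gamma)$.

This bound lets the population act at once on all of its evidence. Under private monitoring, however, the evidence is scattered. Players can pool it only through their actions, and those actions are observed through the same noise. Pooling therefore takes time, and the punishment is discounted while it waits.

We compute the cost of this delay. Suppose one player can move another's payoff by at most $\mu$. Suppose signals are independent given the actions, and each satisfies Gaussian differential privacy with parameter $\nu$. Write $N=n-1$. For $\mu\gtrsim 1/n$ and $1/n\lesssim\nu\lesssim1/\sqrt n$, the best $\eta$ valid for all such games is, up to constant factors,

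$$
\min\Big\{1,\ \nu\sqrt N\sum_{t\ge1}\delta^t\min\{1,\ \mu\sqrt N\rho^{\,t-1}\}\Big\},
\qquad \rho=\sqrt{1+\frac{\nu^2N^2}{2\pi}} .
$$

Here $\nu\sqrt N$ measures the evidence held by the whole population. The number $\rho$ is the fastest rate per period at which any strategies can amplify it. Replacing the inner minimum by $1$ gives back the PRU bound.

The main case is the usual large-game scaling, $\mu=\Theta(1/n)$ and $\nu=L/N$. For fixed $L$ and $\delta$, the best $\eta$ has order

$$
\begin{cases}
1/n & \text{if }\delta\rho<1,\\
(\log n)/n & \text{if }\delta\rho=1,\\
n^{-\frac12-\frac{\log(1/\delta)}{\log(1+L^2/(2\pi))}} & \text{if }\delta\rho>1.
\end{cases}
\tag{1}
$$

So the known rate $n^{-1/2}$ can be improved by a power of $n$ at every fixed discount factor, and (1) says exactly how far. Because $\rho$ enters the exponent, the upper and lower bounds must agree on it exactly, including the constant $2\pi$.

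PRU also ask whether correlated equilibrium is the right conclusion under private monitoring. In our class the answer depends on the date. Under the scaling above, expected stage payoffs are nearly those of an approximate *Nash* equilibrium until about period $\log n/\log(\rho^2)$. A bounded number of periods later they can be far from the convex hull of such payoffs.

### 1.1 Related Work

Limit theorems on myopic play in large noisy games go back to Green (1980), Sabourian (1990) and Al-Najjar and Smorodinsky (2001). PRU give finite bounds, and Awaya and Krishna (2019) bound equilibrium payoffs using total variation distance.

The strongest general bound we know is due to Sugaya and Wolitzky (2023). It limits the discounted average gain from a deviation to $\sqrt{\frac{\delta}{1-\delta}\chi^2V}$, where $\chi^2$ measures detectability and $V$ is the equilibrium payoff variance. It improves on PRU for patient players, and they show tightness under public monitoring in the patient limit. At fixed $\delta$, with the a priori bound $V\le1$, it is of order $\nu\sqrt n$. We borrow their pairing of $\chi^2$-divergence with variance. Our contribution is to determine how fast the relevant variance can grow. Sugaya and Wolitzky (2026) study a different large-population model, with noise in each player's action and a capacity constraint on monitoring.

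Punishments that spread through a population appear in Kandori (1992) and Ellison (1994). Our construction forms weak opinions and then amplifies them, as do the protocols of Feinerman, Haeupler and Korman (2017) and D'Archivio, Korman, Natale and Vacus (2024). Those papers determine running times up to constant or logarithmic factors, which would not determine the exponent in (1). Our weighting of past observations resembles the Gaussian learning rule of Amador and Weill (2012). Lehrer (1991) showed that private histories can act as correlating devices.

Our upper bound compares play with a system of independent players, as in the theory of propagation of chaos (see Lacker, Yeung and Zhou, 2024). It also uses the sequential coupling of Marton (1996).

## 2 Preliminaries

**Stage Game.** There are $n=N+1$ players with finite action sets $A_i$ and payoffs $u_i(a)\in[0,1]$. The game is *$\mu$-sensitive* if a change in one player's action changes any other player's payoff by at most $\mu$. A profile of independent mixed actions is an *$\eta$-approximate Nash equilibrium* if no player gains more than $\eta$ by deviating. The game is played in periods $t=1,2,\dots$ with discount factor $\delta\in(0,1)$.

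**Monitoring.** After profile $a$, player $j$ privately observes a signal $y_j\sim P_{j,a}$ in a standard Borel space. Throughout, signals are independent across players given $a$. We use the Gaussian differential privacy of Dong, Roth and Su (2022). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Definition 1.** Distributions $P,P'$ are *$\nu$-close* if $P'(E)\le\Phi(\Phi^{-1}(P(E))+\nu)$ for every event $E$, and likewise with $P,P'$ exchanged. The monitoring is *$\nu$-private* if $P_{j,a}$ and $P_{j,a'}$ are $\nu$-close for every $j$ whenever $a,a'$ differ in one coordinate.

By Blackwell's theorem, $P,P'$ are $\nu$-close exactly when one Markov kernel sends $\mathcal N(0,1)$ to $P$ and $\mathcal N(\nu,1)$ to $P'$ (Dong, Roth and Su, 2022, Section 2). This gives the following standard facts. The first is immediate from the definition. The others hold for Gaussians and are preserved by kernels.

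- **(F1)** Closeness parameters add along a chain of distributions.
- **(F2)** If $P_s,P'_s$ are $\nu_s$-close, then $\bigotimes_sP_s$ and $\bigotimes_sP_s'$ are $(\sum_s\nu_s^2)^{1/2}$-close.
- **(F3)** If $P,P'$ are $\nu$-close, then $\mathrm{TV}(P,P')\le\nu/\sqrt{2\pi}$, $\mathrm{KL}(P\|P')\le\nu^2/2$, and $\mathbb E_P(dP'/dP-1)^2\le e^{\nu^2}-1$.

PRU's example of private monitoring is *noisy counterfactual payoffs*. Player $j$ observes the vector $(u_j(a_j',a_{-j}))_{a_j'\in A_j}$ with independent $\mathcal N(0,\sigma^2)$ noise in each coordinate. This is $\nu$-private if one opponent can move the vector by at most $\sigma\nu$ in Euclidean norm. All our lower bounds use this monitoring structure.

**Solution Concepts.** Strategies map private histories $h_i^t$, consisting of a player's own actions and signals, measurably to mixed actions. Under $\nu$-privacy no deviation is observable. A *sequential equilibrium* is then a profile in which each continuation strategy is optimal after each private history, given Bayesian beliefs.

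**Definition 2.** A strategy profile is *$\eta$-myopic* if, for all $i$, $t$ and $a_i'$, almost surely
$$\mathbb E\big[u_i(a_i',a^t_{-i})-u_i(a^t)\mid h_i^t\big]\le\eta .$$

This is the conclusion of PRU's Theorem 4: play in each period is an $\eta$-approximate correlated equilibrium, with histories as the correlating signals.

**Parameters.** Fix a constant $B\ge1$. All results assume
$$
\frac1{BN}\le\mu\le1,\qquad \frac1{BN}\le\nu\le\frac B{\sqrt N},\qquad n\ge n_0(B).
\tag{2}
$$
The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line. Define
$$
\lambda=\frac{\nu N}{\sqrt{2\pi}},\qquad
\rho=\sqrt{1+\lambda^2},\qquad
\beta_t=\min\{1,\mu\sqrt N\rho^{t-1}\},\qquad
\Psi=\min\Big\{1,\nu\sqrt N\sum_{t\ge1}\delta^t\beta_t\Big\}.
$$
Note that $\rho\ge\rho_0:=\sqrt{1+1/(8\pi B^2)}>1$.

**Remark 1.** By (F2) and (F3), the vector of all signals is $(0,\nu\sqrt{n/(2\pi)})$-differentially private. Beyond the upper limit on $\nu$ in (2), this guarantee gives no anti-folk theorem.

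We will also use the Efron–Stein bound. A function of at most $N$ independent variables, each of which can change it by at most $\mu$, has standard deviation at most $\mu\sqrt N/2$.

## 3 Slow Amplification Yields a Sharp Anti-Folk Theorem

### 3.1 The Upper Bound

A deviation slightly tilts the distribution of one period's signals. The tilt can affect a later payoff only to the extent that this payoff is random, given everything that happened before the signals were drawn. All such randomness starts as independent noise, which averages out in a large game. It becomes significant only after the players have amplified it.

**Theorem 1.** *Assume (2). In every $\mu$-sensitive game with conditionally independent $\nu$-private monitoring, every Nash equilibrium of the repeated game is $C\Psi$-myopic.*

The main step holds for arbitrary strategies. Let the players start with independent states $\omega_j^1$, which include all their private randomization. Put $\omega_j^t=(\omega_j^1,y_j^1,\dots,y_j^{t-1})$, and let $a_j^t$ be any fixed measurable function of $\omega^t_j$. Write $P$ for the law of this process and $\|\cdot\|$ for the $L^2$ norm under it.

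We compare $P$ with a law $Q$ under which the players are independent. Fix an action $a_j^\circ$ for each $j$, and let $p_j(a_{-j})=P_{j,(a_j^\circ,a_{-j})}$. Under $Q$, initial states and strategies are unchanged, but each signal $y_j^s$ is drawn independently from
$$q_j^s=\mathbb E_{a\sim\alpha^s}\,p_j(a_{-j}),$$
where $\alpha^s$ is the law of $a^s$ under $Q$. This defines $Q$ recursively, and each $\alpha^s$ is a product distribution. Let $Q_j^t$ be the law of $\omega_j^t$ under $Q$.

**Lemma 1.** *For every player $i$, period $t$ and mixed action $\zeta$ of player $i$,*
$$
\big\|u_i(\zeta,a^t_{-i})-u_i(\zeta,\alpha^t_{-i})\big\|\le C\beta_t,
\qquad
\big\|\mathbb E[u_i(a^t)\mid\omega^t_{-i}]-u_i(\alpha^t)\big\|\le C\beta_t .
$$

*Proof.* Define
$$
\tau_t=\max_j\big\|\mathrm{TV}\big(P(\omega_j^t\in\cdot\mid\omega^t_{-j}),\,Q_j^t\big)\big\|,
\qquad d_t=N\tau_t+\tfrac12\sqrt N .
$$

*Step 1: a coupling.* We claim that, for each $j$ and $t$, the profile $a^t_{-j}$ can be coupled with $\tilde a^t_{-j}\sim\alpha^t_{-j}$ so that their Hamming distance $D_t$ satisfies $\|D_t\|\le d_t$.

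Order the $N$ players other than $j$. Given the earlier draws, draw $(\omega_l^t,\tilde\omega_l^t)$ from a maximal coupling of $P(\omega^t_l\in\cdot\mid\omega^t_{<l})$ and $Q_l^t$. The two resulting vectors have the correct laws. Let $\pi_l$ be the conditional probability of disagreement at step $l$. By convexity of total variation,
$$
\pi_l\le\mathbb E\big[\mathrm{TV}\big(P(\omega_l^t\in\cdot\mid\omega^t_{-l}),Q_l^t\big)\,\big|\,\omega^t_{<l}\big],
$$
so $\|\pi_l\|\le\tau_t$. The number of disagreements minus $\sum_l\pi_l$ is a sum of $N$ martingale differences, each of variance at most $1/4$. Equal states give equal actions, which proves the claim.

*Step 2: a recursion.* Fix $j$ and $t$. For each $s<t$, draw $\tilde a^s_{-j}$ given $a^s_{-j}$ from the coupling of Step 1. Consider the random product measures
$$
\Gamma=Q_j^1\otimes\bigotimes_{s<t}p_j(a^s_{-j}),
\qquad
\tilde\Gamma=Q_j^1\otimes\bigotimes_{s<t}p_j(\tilde a^s_{-j}).
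$$
We pass from $P(\omega_j^t\in\cdot\mid\omega_{-j}^t)$ to $\Gamma$, then to $\tilde\Gamma$, then to $Q_j^t$.

First, let $P^\circ$ be the process in which everyone's signals are generated as though $j$ always played $a_j^\circ$. Under $P^\circ$ the state of $j$ affects nobody, so its conditional law given $\omega^t_{-j}$ is $\Gamma$. By (F3) and the chain rule over the $n(t-1)$ signals, the laws of $\omega^t$ satisfy $\mathrm{KL}(P\|P^\circ)\le n(t-1)\nu^2/2$. The chain rule applied to the pair $(\omega^t_{-j},\omega^t_j)$, followed by Pinsker's inequality, gives
$$
\big\|\mathrm{TV}\big(P(\omega^t_j\in\cdot\mid\omega^t_{-j}),\Gamma\big)\big\|\le\tfrac12\nu\sqrt{n(t-1)} .
$$

Second, by (F1) and (F2), $\Gamma$ and $\tilde\Gamma$ are $\nu(\sum_{s<t}D_s^2)^{1/2}$-close. With $S_t=(\sum_{s<t}d_s^2)^{1/2}$, (F3) gives
$$
\|\mathrm{TV}(\Gamma,\tilde\Gamma)\|\le\nu S_t/\sqrt{2\pi}.
$$

Third, $\mathbb E\,\mathrm{KL}(p_j(\tilde a_{-j}^s)\|q_j^s)$ is the mutual information between $\tilde a^s_{-j}$ and a signal $y\sim p_j(\tilde a^s_{-j})$. The coordinates of $\tilde a^s_{-j}$ are independent, so this is at most
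$$\sum_{l\ne j}I\big(\tilde a^s_l;y\mid(\tilde a^s_m)_{m\neq j,l}\big).$$
Each term is at most $\nu^2/2$, by (F3) and convexity of relative entropy. (This is a standard estimate in privacy; compare Bun and Steinke, 2016.) Summing over $s$ and applying Pinsker's inequality,
$$
\|\mathrm{TV}(\tilde\Gamma,Q_j^t)\|\le\tfrac12\nu\sqrt{N(t-1)} .
$$

Adding the three bounds and using $n\le2N$, we obtain
$$
d_t\le\lambda S_t+r_t,\qquad r_t:=4\sqrt N\big(1+\lambda\sqrt{t-1}\big).
$$

*Step 3: solving the recursion.* We have $S_1=0$. By the triangle inequality in the plane,
$$S_{t+1}=\sqrt{S_t^2+d_t^2}\le\rho S_t+r_t.$$
Therefore
$$
d_t\le S_{t+1}\le\rho^{t-1}\sum_{s\ge1}r_s\rho^{-(s-1)}\le C\sqrt N\rho^{t-1}.
$$
The last step uses $\lambda\le\rho$, which bounds the sum by $4\sqrt N\big(\sum_{m\ge0}\rho_0^{-m}+\sum_{m\ge1}\sqrt m\,\rho_0^{-(m-1)}\big)$.

*Step 4: payoffs.* By Step 1 and Efron–Stein, the first norm in the lemma is at most $\mu d_t+\mu\sqrt N/2$.

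Given $\omega^t_{-i}$, the profile $a^t_{-i}$ is fixed. Hence $\mathbb E[u_i(a^t)\mid\omega^t_{-i}]$ is within $\tau_t\le d_t/N\le B\mu d_t$ of $u_i(\alpha_i^t,a^t_{-i})$ in $L^2$. Taking $\zeta=\alpha_i^t$ shows that both norms are at most $C\mu\sqrt N\rho^{t-1}$. Both are also at most $1$. ∎

Pinsker's inequality loses a constant factor for Gaussians, but it enters only through $r_t$. The term that compounds over time uses the exact constant from (F3).

*Proof of Theorem 1.* Fix a player $i$, a period $t_0$, an action $a_i'$ and a measurable set $E$ of her period-$t_0$ histories. We use the deviation from PRU's proof. On $E$, she draws her prescribed action $a_i$, plays $a_i'$ instead, and afterwards behaves as if she had played $a_i$.

Condition on all private histories at the start of period $t_0$, with hers in $E$, and on the prescribed profile $a$. Subsequent play is a process as in Lemma 1. The initial state of player $j$ is her period-$t_0$ signal together with her future randomization, and these states are independent. The deviation changes only the laws of those signals, from $P_{j,a}$ to $P_{j,(a_i',a_{-i})}$. Number the subsequent periods $t=1,2,\dots$.

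First change the laws for $j\ne i$. The likelihood ratio $\Lambda$ is a function of $\omega^1_{-i}$ with mean $1$. By (F2), (F3) and (2), $\|\Lambda-1\|^2\le e^{N\nu^2}-1\le CN\nu^2$. By Cauchy–Schwarz and Lemma 1, the expected payoff of $i$ in period $t$ changes by
$$
\Big|\mathbb E\Big[(\Lambda-1)\big(\mathbb E[u_i(a^t)\mid\omega^t_{-i}]-u_i(\alpha^t)\big)\Big]\Big|\le C\nu\sqrt N\beta_t .
$$
Next change the law of her own signal. By (F3) this moves her expected payoff by at most $\nu$. Since $\beta_t\ge1/(B\sqrt N)$, we have $\nu\le B\nu\sqrt N\beta_t$.

The deviation is unprofitable, so
$$
\mathbb E\big[\mathbf 1_E\,(u_i(a_i',a_{-i})-u_i(a))\big]\le\Pr(E)\cdot C\nu\sqrt N\sum_{t\ge1}\delta^t\beta_t .
$$
The set $E$ was arbitrary, and stage gains never exceed $1$. ∎

### 3.2 The Lower Bound

We now build a population that amplifies evidence at the full rate $\rho$. Some players, the *workers*, are tempted to shirk. The rest, the *relays*, each hold a faint signal about whether anyone shirked. The relays vote repeatedly, watch a noisy tally, and revise their votes. The workers' payoffs follow the tally.

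**Theorem 2.** *Assume (2), and let $\delta\in(0,1)$. There is a $\mu$-sensitive game with at most four actions per player for which noisy counterfactual payoffs with $\sigma=\mu/\nu$ are $\nu$-private. It has a sequential equilibrium in whose first period $\lfloor N/\log N\rfloor$ players choose an action that is strictly dominated by a margin of at least $c\Psi$.*

We first describe the voting rule. Let $\operatorname{clip}(x)$ be the point of $[-\frac14,\frac14]$ nearest to $x$. Let there be $M$ relays, where $N-N/\log N\le M\le N$, and put
$$
\hat\lambda=\frac{\nu M}{\sqrt{2\pi}},\qquad\hat\rho=\sqrt{1+\hat\lambda^2},\qquad b_t=\mu\sqrt M\hat\rho^{\,t-1}.
$$
Let $T$ be the first $t\ge1$ with $b_t\ge\kappa$, where $\kappa=\kappa(B)>0$ is specified in the Appendix.

Relay $j$ starts with a real number $R_j^1$, her *seed*. In round $t\le T$ she votes $x_j^t=\frac12$ if $R_j^t>0$, and $x_j^t=-\frac12$ otherwise. Let $X_t=\sum_jx_j^t$. She then observes
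$$y_j^t=\tfrac12+\operatorname{clip}\big(\mu(X_t-x_j^t)\big)+\sigma\xi_j^t,$$
where the $\xi_j^t$ are independent standard normals. She updates by
$$
z_j^t=\frac{y_j^t-\frac12+\mu x_j^t}{\sigma},\qquad
R_j^{t+1}=\frac{R_j^t+\hat\lambda z_j^t}{\hat\rho}.
$$
After round $T$ she repeats her last vote forever.

The intuition is as follows. A small common bias $\theta$ in the $R_j^t$ produces a bias of about $\hat\lambda\theta$ in each $z_j^t$. The update keeps the private noise at variance $1$ and raises the bias to about $(1+\hat\lambda^2)\theta/\hat\rho=\hat\rho\theta$.

**Lemma 2.** *Let the seeds be independent $\mathcal N(\theta,1)$. For every $t\ge1$, the quantity $\mathbb E_\theta\operatorname{clip}(\mu X_t)$ is odd in $\theta$, and*
$$
\mathbb E_\theta\operatorname{clip}(\mu X_t)\ge c\min\{1,\theta\sqrt N\}\,\beta_t\quad\text{for }\theta\ge0,
\qquad\quad
\mathbb E_0|\operatorname{clip}(\mu X_t)|\ge c\beta_t .
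$$

The Appendix contains the proof.

*Proof of Theorem 2.* Take $\lfloor N/\log N\rfloor$ workers, and let the other $M$ players be relays.

A relay has four actions: the two votes $\pm\frac12$, *audit*, and *poll*. The last two count as a vote of $0$. Let $X$ be the sum of the votes. Relay $j$ receives
$$
\begin{cases}
1&\text{for either vote},\\
\frac12-\operatorname{clip}(\mu\cdot\#\{\text{workers who shirk}\})&\text{for audit},\\
\frac12+\operatorname{clip}(\mu(X-x_j))&\text{for poll}.
\end{cases}
$$
Audit and poll are never played, but their counterfactual payoffs are observed with noise. A worker either works or shirks, and receives
$$\tfrac14+\tfrac12\operatorname{clip}(\mu X)+\Delta\cdot\mathbf 1\{\text{shirk}\},$$
where $\Delta\in(0,\frac12]$ is chosen below.

All payoffs lie in $[0,1]$. One opponent moves only one coordinate of a relay's payoff vector, by at most $\mu$. She moves each of a worker's two coordinates by at most $\mu/2$. So the game is $\mu$-sensitive and the monitoring is $\nu$-private.

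In this proof, number the periods from $0$. Workers work in period $0$ and shirk afterwards. Each relay votes $\frac12$ in period $0$ and takes $(y-\frac12)/\sigma$ as her seed, where $y$ is the audit coordinate of her period-$0$ signal. From period $1$ on she follows the voting rule, using the poll coordinate. She does so even after her own deviations.

A relay always receives her maximum payoff, so her strategy is optimal after every history. Nobody responds to the workers' actions after period $0$, so shirking is then optimal after every history.

It remains to check the workers in period $0$. If all work, the seeds have mean $0$, and $\mathbb E\operatorname{clip}(\mu X_t)=0$ for $t\ge1$. If one shirks, the seeds have mean $-\theta$, where $\theta=\min\{\mu,\frac14\}/\sigma\ge\nu/4$. By Lemma 2 and $\nu\sqrt N\le B$, the shirker's discounted loss is
$$
\ell=\tfrac12\sum_{t\ge1}\delta^t\,\mathbb E_\theta\operatorname{clip}(\mu X_t)\ \ge\ c\,\nu\sqrt N\sum_{t\ge1}\delta^t\beta_t .
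$$
This loss does not depend on $\Delta$. Set $\Delta=\frac12\min\{1,\ell\}$. Then working is strictly optimal in period $0$, although it is dominated in the stage game by $\Delta\ge c\Psi$. ∎

**Remark 2.** The sacrifice occurs in the first period, which has weight $1-\delta$. So at fixed $\delta$, the worst-case discounted average of a player's forgone gains also has order $\Psi$.

### 3.3 Nash and Correlated Equilibria

Amplified noise can also act as a correlating device, and the same quantity $\beta_t$ governs how soon. Define the *Nash gap* of a payoff vector $v$ as the infimum of those $\eta$ for which $v$ is within $\eta$, in the maximum norm, of a convex combination of payoffs of $\eta$-approximate Nash equilibria.

**Theorem 3.** *Assume (2), and fix a period $t$.*

*(a) In the setting of Theorem 1, every Nash equilibrium admits a $C(\Psi+\beta_t)$-approximate Nash equilibrium $\alpha^t$ of the stage game such that $|\mathbb Eu_i(a^t)-u_i(\alpha^t)|\le C\beta_t$ for all $i$.*

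*(b) There is a $\mu$-sensitive game with at most five actions per player for which noisy counterfactual payoffs with $\sigma=\mu/\nu$ are $\nu$-private, and which has a $0$-myopic sequential equilibrium with two properties. Its expected period-$t$ payoff has Nash gap at least $c\beta_t-\mu\sqrt N$. Its normalized discounted payoff has Nash gap at least $c(1-\delta)\delta^{t-1}\beta_t-\mu\sqrt N$.*

*Proof.* (a) Apply Lemma 1 from the first period, with the players' private randomization as initial states. The payoff estimate follows by taking expectations. For any $a_i'$, Lemma 1 and Theorem 1 give
$$
u_i(a_i',\alpha^t_{-i})-u_i(\alpha^t)\le\mathbb E[u_i(a_i',a^t_{-i})-u_i(a^t)]+C\beta_t\le C(\Psi+\beta_t).
$$

(b) As in Aumann (1974), some players will share a random outcome that another cannot see. Take $M=n-2$ relays. Each can cast either vote *quietly* or *loudly*, and all four of these actions pay $1$. Each also has the poll action from Theorem 2, which counts all votes. Let
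$$Y=\operatorname{clip}\Big(\mu\sum_{j\text{ loud}}x_j\Big).$$
Player 1 chooses $a_1\in\{-1,1\}$ and receives $\frac12(1+a_1Y)$. Player 2 has one action and receives $\frac12(1+|Y|)$. Sensitivity and privacy are checked as before.

The relays draw private $\mathcal N(0,1)$ seeds and follow the voting rule. They vote loudly in period $t$ and quietly otherwise. Player 1 always plays $1$.

The relays again receive their maximum payoff. Outside period $t$ we have $Y=0$, so player 1 is indifferent and her signals are pure noise. In period $t$ her conditional expectation of $Y$ is therefore $0$, by Lemma 2. Her action affects no signal. The profile is thus a $0$-myopic sequential equilibrium. The expected difference $u_2-u_1$ is $\frac12\mathbb E|Y|\ge c\beta_t$ in period $t$, and $0$ in every other period.

In any $\eta$-approximate Nash equilibrium, player 1 receives at least $\frac12(1+|\mathbb EY|)-\eta$. Efron–Stein then gives
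$$u_2-u_1\le\tfrac12(\mathbb E|Y|-|\mathbb EY|)+\eta\le\tfrac14\mu\sqrt N+\eta .$$
Hence any $v$ with Nash gap below $\eta$ has $v_2-v_1\le\frac14\mu\sqrt N+3\eta$. Both claims follow. ∎

## 4 Examples of the Sharp Rate

In this section $\delta$ is fixed, and implied constants may depend on all fixed parameters.

### 4.1 Games with Sensitivity of Order $1/n$

Suppose payoffs are Lipschitz functions of population averages, and each player privately observes such an average with independent Gaussian noise of fixed variance. Then $\mu$ and $\nu$ are both of order $1/n$.

**Corollary 1.** *Fix $L>0$, and let $\mu=\Theta(1/n)$ and $\nu=L/N$. Over all $\mu$-sensitive games with conditionally independent $\nu$-private monitoring, the least $\eta$ for which all Nash equilibria are $\eta$-myopic has the order given in (1). The same holds for sequential equilibria.*

*Proof.* By Theorems 1 and 2 it suffices to estimate $\Psi$. Put $t^*=\log n/\log(\rho^2)$, so that $\rho^{t^*}=\sqrt n$ and $\beta_t\asymp\min\{1,\rho^{t-t^*}\}$. Splitting the sum at $t^*$,
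$$
\Psi\asymp\frac1n\sum_{1\le t\le t^*}(\delta\rho)^t+\frac{\delta^{t^*}}{\sqrt n}\asymp\frac1n\sum_{1\le t\le t^*}(\delta\rho)^t .
$$
Summing the geometric series gives the three cases. ∎

For instance, if $L^2=2\pi$, the critical discount factor is $1/\sqrt2$. At $\delta=0.9$ the rate is about $n^{-0.652}$.

Theorem 3 also makes $t^*$ a sharp date for the onset of correlation. The worst-case Nash gap in period $t^*-s$ is $O(\rho^{-s})+o(1)$. In any period $t\ge t^*$ it is bounded away from zero.

### 4.2 Noisy Counterfactual Payoffs

For $k$ actions and fixed noise, PRU obtain $\eta=O(\mu\sqrt{nk\log(1/\mu)})$. The next corollary shows that this is tight up to the logarithm when $\mu$ is polynomially larger than $1/n$. In particular, the anti-folk theorem fails at $\mu=n^{-1/2}$.

**Corollary 2.** *Fix $\sigma>0$ and $k\ge5$. Consider all $\mu$-sensitive games with at most $k$ actions per player, monitored by noisy counterfactual payoffs.*

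*(a) If $\mu=n^{-p}$ for a fixed $p\in[\frac12,1)$, the worst-case $\eta$ is $\Theta(\mu\sqrt n)$. If $\mu=1/n$, it is smaller than $\mu\sqrt n$ by a power of $n$.*

*(b) If $1/n\le\mu=o(n^{-1/2})$, the worst-case Nash gap of discounted equilibrium payoffs tends to $0$ if and only if $\mu=n^{-1+o(1)}$.*

*Proof.* Apply the upper bounds with $\nu=\mu\sqrt k/\sigma$ and the lower bounds with $\nu=\mu/\sigma$. In both cases $\rho\asymp\mu n$.

Suppose $\mu\ge n^{-1+\epsilon}$ along a subsequence, for some $\epsilon>0$. Then there is a fixed $t$ with $\beta_t=1$ for all large $n$ in it. Theorems 1 and 2 give the first claim of (a), and Theorem 3(b) gives necessity in (b). The second claim of (a) follows from Corollary 1.

Suppose instead that $\mu=n^{-1+o(1)}$. Then $\Psi\to0$, and $\beta_t\to0$ for each fixed $t$. Applying Theorem 3(a) to the first $t_0$ periods bounds the gap by $\delta^{t_0}+o(1)$. Since $t_0$ is arbitrary, the gap tends to $0$. ∎

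## 5 Conclusions and Open Questions

With independent Gaussian-private signals, worst-case incentives in a large game depend on both the amount of evidence a deviation leaves and the time needed to pool it. The PRU bound captures the amount. Under the usual large-game scaling the time is logarithmic in $n$, and discounting turns this delay into a further power of $n$.

Several questions remain. Our relays are indifferent between their votes, and our workers make a single sacrifice. We do not know whether the rate is attained in games with a unique stage equilibrium, or by all players in every period. We also leave open the exact amplification rate under other privacy notions, such as $(\epsilon,0)$-differential privacy.

Finally, Theorem 3 shows that correlated equilibrium cannot be replaced by Nash equilibrium in PRU's theorem, even with independent noise. It does not settle their question of whether every sequence of correlated equilibria can be supported.

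## Appendix

*Proof of Lemma 2.* For $n\ge n_0$ we have $M\ge N/2$, so $\mu M\ge1/(2B)$ and $\hat\rho\ge\rho_0$. It follows that $b_t\ge1$ for $t\ge C\log N$. For smaller $t$, the inequality $\hat\rho\ge(M/N)\rho$ gives $b_t\ge(1-1/\log N)^t\beta_t\ge c\beta_t$. Thus
$$\min\{1,b_t\}\ge c\beta_t\quad\text{for all }t. \tag{3}$$
Define
$$
J=\sum_{t\ge1}t\rho_0^{-(t-1)}\ge1,\qquad K=12J,\qquad\kappa=\frac{\sqrt{1-\rho_0^{-2}}}{8BK},\qquad v_t=\min\{b_t,\kappa\}.
$$
Note that $T\le C\log N$. We first treat the bias $K/\sqrt M$, which is large enough to overcome the sampling noise. Monotonicity then handles every other bias.

*Step 1: a deterministic trajectory.* Set $\theta_1=K/\sqrt M$, and for $t<T$ set
$$
\theta_t'=\theta_t-\frac{\theta_t^3}6-\frac{3t}{\sqrt M},\qquad\theta_{t+1}=\hat\rho\,\theta_t'.
$$
Write $\theta_t=k_t\hat\rho^{\,t-1}/\sqrt M$. Then
$$k_{t+1}=k_t-\tfrac16k_t\theta_t^2-3t\hat\rho^{-(t-1)}.$$
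We claim that $K/2\le k_t\le K$ for $t\le T$. Suppose this holds through some $t<T$. Since $b_{T-1}<\kappa$, for $s\le t$ we have
$$0\le\theta_s\le\frac{Kb_s}{\mu M}\le2BK\kappa\,\rho_0^{-(T-1-s)}.$$
By the choice of $\kappa$, $\sum_{s\le t}\theta_s^2\le1$. Hence $K\ge k_{t+1}\ge K-K/6-3J\ge K/2$, which proves the claim.

*Step 2: the votes stay above the trajectory.* Let the seeds have mean $\theta_1$. Define
$$G_j^1=R_j^1-\theta_1,\qquad G_j^{t+1}=(G_j^t+\hat\lambda\xi_j^t)/\hat\rho.$$
For each $t$, the variables $(G_j^t)_j$ are independent standard normals. By Hoeffding's inequality, with probability at least $1-\sum_{t\ge1}e^{-2t^2}>3/4$,
$$\#\{j:G_j^t>-\theta_t\}\ge M\Phi(\theta_t)-t\sqrt M\quad\text{for all }t\le T.$$

On this event we show by induction that $R_j^t\ge\theta_t+G_j^t$ for all $j$ and all $t\le T$. The case $t=1$ is an equality. The statement for $t$ implies
$$X_t\ge M\big(\Phi(\theta_t)-\tfrac12\big)-t\sqrt M. \tag{4}$$

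Let $t<T$. For $x\ge0$ we have $\Phi(x)-\frac12\ge(x-x^3/6)/\sqrt{2\pi}$. As $\sqrt{2\pi}\le3$, (4) gives $X_t\ge M\theta_t'/\sqrt{2\pi}$. Also $\mu\le b_1<\kappa\le\frac14$, so
$$\operatorname{clip}\big(\mu(X_t-x_j^t)\big)+\mu x_j^t\ge\min\{\mu X_t,\tfrac18\}.$$
Since $\mu M\theta_t'\le Kb_t\le K\kappa\le\frac18$ and $\mu/\sigma=\nu$, it follows that $z_j^t\ge\hat\lambda\theta_t'+\xi_j^t$. Using $\theta_t\ge\theta_t'$,
$$
R_j^{t+1}\ge\frac{\theta_t+\hat\lambda^2\theta_t'}{\hat\rho}+G_j^{t+1}\ge\theta_{t+1}+G_j^{t+1}.
$$
This completes the induction, so (4) holds for all $t\le T$.

Now use $\Phi(x)-\frac12\ge\frac13\min\{x,1\}$ in (4). If $\theta_t\le1$, then $\mu X_t\ge b_t(k_t/3-J)\ge b_t$. If $\theta_t>1$, then $X_t\ge M/3-T\sqrt M\ge M/4$ for $n\ge n_0$, so $\mu X_t\ge1/(8B)\ge\kappa$. Votes are frozen from round $T$ on, and $v_t=\kappa$ for $t\ge T$. Therefore
$$
\Pr\nolimits_{\theta_1}\big(\mu X_t\ge v_t\text{ for all }t\ge1\big)\ge\tfrac34. \tag{5}
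$$

*Step 3: arbitrary bias.* Fix $t$, and let $F$ be $\mu X_t/v_t$ truncated to $[-1,1]$. Let $g=M^{-1/2}\sum_jR_j^1$, which has law $\mathcal N(\theta\sqrt M,1)$. The centered seeds $R_j^1-g/\sqrt M$ are independent of $g$. Their joint law is symmetric and does not depend on $\theta$.

Given the noise, each $z_j^s$ is nondecreasing in every vote. By induction, $X_t$ is nondecreasing in every seed. Negating all seeds and noise negates $X_t$, apart from ties of probability zero. So $H(g)=\mathbb E[F\mid g]$ is odd and nondecreasing, and it does not depend on $\theta$.

Let $Z$ be standard normal. By (5), $\mathbb EH(K+Z)\ge\frac12$. Since $H\le1$ and $\Pr(Z>1)<\frac16$, we get $H(K+1)\ge\frac13$. For $w=\theta\sqrt M\ge0$,
$$
\mathbb E_\theta F=\int_0^\infty H(g)\big(\varphi(g-w)-\varphi(g+w)\big)\,dg
\ \ge\ \tfrac13\big(\Phi(K+1+w)-\Phi(K+1-w)\big)\ \ge\ c\min\{1,w\}.
$$
Also
$$\mathbb E_0|F|\ge\mathbb E|H(Z)|\ge\tfrac13\Pr(|Z|\ge K+1)\ge c.$$

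Finally, $v_t\le\frac14$, so $|\operatorname{clip}(\mu X_t)|\ge v_t|F|$. The difference $\operatorname{clip}(\mu X_t)-v_tF$ is an odd nondecreasing function of $X_t$, so the same integral formula shows that its expectation is nonnegative for $\theta\ge0$. By (3), $v_t\ge c\beta_t$, and both inequalities of the lemma follow. Oddness in $\theta$ follows from the sign symmetry above. ∎
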